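# Byzantine-Resilient Output Optimization Below Connectivity 2r+1: An Exact Criterion for Attackers With Limited Side Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Threshold-based detection promises resilient optimization on graphs that merely stay connected when $r$ Byzantine agents are removed, but it assumes that the attackers do not evade the detector. Against attackers that pool everything they see, connectivity $2r+1$ is necessary. This paper treats attackers that know the protocol and all cost functions but are divided into coalitions. Adjacent attackers share a coalition, and any side channel into a coalition is slower than one link. The network is undirected and synchronous with private links, fewer than a third of the agents are Byzantine, and an arbitrarily small failure probability is allowed. No keys are used. The outputs of heterogeneous linear agents must converge to the exact minimizer of the sum of their smooth strongly convex costs and at most one fictitious cost per Byzantine agent. We give a necessary and sufficient graph condition for this. For coalitions of size at most $c\le r$, the sharp connectivity threshold is $r+c+1$. When the coalitions are the connected groups of $r$ arbitrarily placed attackers, connectivity $r+2$ is necessary, and some arbitrarily large $(r+2)$-regular graphs suffice. The general protocol is not polynomial. Both thresholds are attained with polynomial time per transmitted bit if the graph is known and the side channel has at most $1/(2N)$ of the link rate, where $N$ is the number of agents.

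## I. Introduction

In distributed output optimization, the agents of a multiagent system (MAS) steer their outputs to the minimizer of a sum of private costs while talking only to their neighbors. A Byzantine agent can disrupt this task by sending arbitrary and mutually inconsistent data. The basic design question is how much network redundancy is needed to withstand $r$ such agents.

The classical answer, connectivity $2r+1$, treats the Byzantine agents as one party that instantly shares everything its members see. A compromised robot or sensor, however, often has no fast means of communication besides its network links. We show that this limitation can be tested, and that testing it can nearly halve the required connectivity.

### A. Related Works and Motivations

Filters of the mean-subsequence-reduced type [2], [3] tolerate arbitrary attacks, but they need robust graphs and give only approximate optimality. Detection-based methods [1], [4] instead remove suspicious neighbors. Yan, Yan, Lv, Dong and Xia [1] combine an error threshold with a test on triggering intervals for heterogeneous linear agents. Their analysis rests on the graph being *$r$-isolatable*, that is, connected after any $r$ agents are removed. They assume that every attacker is eventually caught, and they point out that attackers who understand the detector are outside their method. This leaves open whether anything close to $r$-isolatability suffices against such attackers.

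Against a single colluding adversary it does not. Connectivity $2r+1$ is necessary [5], [6], even when a small error probability is allowed [7]. For general fault patterns, no two possible fault sets may together form a cut [8]. Lower connectivity is possible with keys or signatures [9], [10], or with local broadcast [7], [11]. It is also possible if the attackers' behavior is restricted. Pasqualetti, Bicchi and Bullo [12] obtain connectivity $r+1$ for non-colluding faulty agents, which by definition inject only identifiable signals. Fujita, Koshiba and Yasunaga [13] treat rational adversaries that prefer to avoid detection. Maurer and Tixeuil [14] tolerate many faults on sparse graphs when the faults are far apart.

We restrict only the attackers' communication with one another. Exploiting separated adversaries is the idea behind multi-prover proofs [15], and it also appears in non-malleable secret sharing [16] and multipath key exchange [17]. To our knowledge, its effect on the graph conditions for reliable transmission and resilient optimization has not been determined.

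A small case shows the mechanism. A sender and a receiver are joined by four mutually nonadjacent relays, two of which are Byzantine, so voting fails. To test whether the sender's bit is $b$, the receiver hands a random string to one relay and asks for it back from another. The sender passes the string across only if its bit is $b$. For the true bit, the two normal relays pass the test. For the false bit, the second relay must guess the string. On a general graph, attackers can also signal through normal relays, and the test may have to be run by third parties whose reports are disputed. These are the main difficulties below.

### B. Contributions and Organization

All results assume synchronous private links, private randomness and a side channel slower than one link (Assumptions 1 and 2). The optimization results also assume fewer than $N/3$ Byzantine agents, and plants and costs as in Assumption 3.

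- **An exact criterion.** For any family of possible graphs and coalition patterns, resilient output optimization (Problem 1) is solvable if and only if there is no proper *blind set* (Theorem 3). This covers $r$-total attacks, $r$-local attacks and unknown topology on a known set of agents. The minimal event-triggered interval (MEI) can be prescribed freely.
- **Sharp thresholds.** If coalitions have at most $c$ members, it suffices that the normal agents form a $c$-isolatable graph. The resulting threshold $r+c+1$ is sharp (Lemma 4), and $c=r$ gives the classical bound. When coalitions are the connected groups of attackers, $(r+1)$-isolatability is necessary. This is one more than in [1].
- **Polynomial protocols.** On known graphs with a sufficiently slow side channel, a polynomial protocol attains $r+c+1$. It also tolerates any placement of $r$ attackers, colluding in connected groups, on arbitrarily large graphs of the least possible degree $r+2$ (Theorem 4).

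Section II gives the model. Section III reduces optimization to the transmission of single bits, and Section IV, which contains the main new ideas, constructs these transmissions. Section V proves convergence, and Section VI solves the hypercube exactly. Section VII concludes, and Section VIII contains the deferred proofs.

**Notations:** $\mathcal G-\mathcal X$ is the graph $\mathcal G$ with the vertices of $\mathcal X$ deleted. A subgraph and its vertex set share a symbol. $\|\cdot\|$ is the Euclidean or spectral norm, and $P_{\mathbb S}$ is the orthogonal projection onto a subspace $\mathbb S$. Logarithms have base 2 unless indicated.

## II. Preliminaries

### A. Graph Theory and Supporting Lemmas

The agents are $\mathcal V=\{1,\dots,N\}$, and graphs are undirected.

**Definition 1** ([1]). A graph is *$k$-isolatable* if deleting any set of at most $k$ agents leaves it connected.

For noncomplete graphs this means connectivity at least $k+1$. By Menger's theorem, any two nonadjacent agents are then joined by $k+1$ internally disjoint paths.

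**Lemma 1.** Let $\xi$ be uniform on $\{0,1\}^{\lambda}$ and independent of $R$. Let $M$ take values in a fixed set of size at most $2^{\lambda'}$, with arbitrary dependence on $\xi$ and $R$. Then any function of $(R,M)$ equals $\xi$ with probability at most $2^{\lambda'-\lambda}$.

*Proof:* For each value of $R$, the function has at most $2^{\lambda'}$ possible values. ∎

**Lemma 2** ([18], [19]). There is a deterministic protocol, consisting of a fixed sequence of $\mathrm{poly}(N)$ one-bit transmissions between pairs of agents, by which a designated agent *announces* a bit. Suppose that fewer than $N/3$ agents are Byzantine and that every transmission between normal agents is correct. Then all normal agents obtain the same bit, which is the announcer's bit if the announcer is normal.

### B. Attack Model

**Definition 2.** A *scenario* $\Sigma=(\mathcal G,\Pi)$ consists of a graph on $\mathcal V$ and a family $\Pi$ of disjoint nonempty sets of agents, called *coalitions*, with no edge between different coalitions. The Byzantine set is $\mathcal B=\bigcup\Pi$, and the *normal graph* is $\mathcal H=\mathcal G-\mathcal B$. A *threat model* $\mathfrak M$ is a set of scenarios, one of which is the true one.

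Two models on a known graph $\mathcal G$ will serve as examples.

- $\mathfrak M_{r,c}(\mathcal G)$ contains all scenarios on $\mathcal G$ with $|\mathcal B|\le r$ and coalitions of size at most $c$.
- $\mathfrak M_r(\mathcal G)$ allows every set $\mathcal B$ with $|\mathcal B|\le r$. The coalitions are the components of the subgraph induced by $\mathcal B$.

**Assumption 1.** Time is divided into common slots of a prescribed length $\tau>0$. In each slot, each link carries one $w$-bit packet in each direction. A missing packet is read as the zero packet. Each agent has private coins and knows $\mathcal V$, $\mathfrak M$, its own identity, its neighbors' identities, and which neighbor sent each packet.

**Assumption 2.** Each coalition acts as one computationally unbounded party and sends arbitrary packets. It knows the protocol, the true scenario, all costs and initial states, and an unlimited random seed shared by all coalitions. It sees the packets addressed to its members, including those of the current slot. In each slot it also receives a total of $\beta$ bits from the other coalitions through a side channel, where $0\le\beta<w$. It sees neither the other links nor the coins of normal agents.

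In our protocols, a normal agent computes its transmission slots from data it already holds, so its MEI is at least $\tau$. It discards unscheduled packets. This is the counterpart of the interval test of [1], and here it controls what attackers can pass through normal agents.

### C. Problem Formulation

Agent $i$ has the dynamics
$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\mathbb R^q, \tag{1}$$
and measures its own state. Its steady-state set is the subspace $\mathbb S_i=\{C_ix: A_ix+B_iu=0\text{ for some }u\}$. For $0<\mu_i\le L_i$ and $\Gamma_i>0$, let $\mathcal F_i$ be the class of $\mu_i$-strongly convex functions $f$ on $\mathbb R^q$ with $L_i$-Lipschitz gradient and $\|\nabla f(0)\|\le\Gamma_i$.

**Assumption 3.** Each pair $(A_i,B_i)$ is stabilizable. All agents know the constants $\mu_i,L_i,\Gamma_i$ and a subspace $\mathbb S\subseteq\bigcap_i\mathbb S_i$. Each normal agent holds a cost $f_i\in\mathcal F_i$.

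**Problem 1.** Given $\epsilon>0$, design a protocol and local controllers such that the following holds for every scenario in $\mathfrak M$, all costs and initial states, and every attack. With probability at least $1-\epsilon$, there are a set $\mathcal A\supseteq\mathcal H$ and functions $g_j\in\mathcal F_j$ for which all normal outputs converge to
$$y^*=\arg\min_{y\in\mathbb S}\Big(\sum_{i\in\mathcal H}f_i(y)+\sum_{j\in\mathcal A\cap\mathcal B}g_j(y)\Big). \tag{2}$$

We call $\mathfrak M$ *solvable* if Problem 1 has a solution for every $\epsilon>0$ and all plants, constants and subspaces satisfying Assumption 3.

**Remark 1.** The functions $g_j$ cannot be avoided in general, because a Byzantine agent that follows the protocol with the cost $g_j$ looks exactly like a normal agent with that cost. Problem 1 asks that no attack achieve more than this.

The effect of the $g_j$ is small when the constants $\mu,L,\Gamma$ are common to all agents. Strong convexity gives $\|y^*\|\le\Gamma/\mu$, so $\|\nabla g_j(y^*)\|\le\Gamma(1+L/\mu)$. The minimizer $y^\circ$ over $\mathbb S$ of the normal costs therefore satisfies
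$$\|y^*-y^\circ\|\le\frac{|\mathcal A\cap\mathcal B|}{N-|\mathcal B|}\cdot\frac{\Gamma}{\mu}\Big(1+\frac L\mu\Big).$$

## III. Self-Triggered Distributed Optimization Algorithm

### A. Optimal Observer With Isolation

**Definition 3.** An *$\epsilon$-transmission* from $\mathsf s$ to $\mathsf t$ is a procedure of fixed, commonly known duration in which $\mathsf s$ holds a bit and $\mathsf t$ outputs a bit. In every scenario of $\mathfrak M$ in which both are normal, the two bits must agree with probability at least $1-\epsilon$. This must hold conditionally on the entire earlier execution, even if that execution is disclosed to the attackers.

Given such procedures, announcements are made by Lemma 2. Transmissions run one at a time, and the $\nu$th one uses the error parameter $\epsilon/(2\nu^2)$.

Put $m_i=(L_i+\mu_i)/2$, $\delta_i=(L_i-\mu_i)/2$ and $\phi_i(y)=m_iy-\nabla f_i(y)$. By [20, Theorem 2.1.12], an increment $\Delta y$ and the corresponding increment $\Delta g$ of $\nabla f_i$ satisfy
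$$(\mu_i+L_i)\Delta g^T\Delta y\ge\mu_iL_i\|\Delta y\|^2+\|\Delta g\|^2 .$$
Expanding $\|m_i\Delta y-\Delta g\|^2$ then gives
$$\|\phi_i(y)-\phi_i(y')\|\le\delta_i\|y-y'\|,\qquad \|\phi_i(y)\|\le\delta_i\|y\|+\Gamma_i. \tag{3}$$

The observer is a projected gradient method replicated at all agents, with an error test in the spirit of [1].

**Algorithm 1.** Start from $z_0=0$ and $\mathcal A_{-1}=\mathcal V$. For $k=0,1,\dots$, put $\theta_k=2^{-k}$ and proceed as follows.

1. Each $j\in\mathcal A_{k-1}$ announces, bit by bit in a fixed-length code, a point $\hat\phi_{j,k}$ of the finite set
$$\{p\in(\theta_k/\sqrt q)\mathbb Z^q:\ \|p\|\le\delta_j\|z_k\|+\Gamma_j+\theta_k\}. \tag{4}$$
A normal agent announces a lattice point nearest to $\phi_j(z_k)$.
2. Agent $j$ is *isolated* if its string is not a code word, or if $k\ge1$ and it violates
$$\|\hat\phi_{j,k}-\hat\phi_{j,k-1}\|\le\delta_j\|z_k-z_{k-1}\|+3\theta_k. \tag{5}$$
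Let $\mathcal A_k$ be the set of agents not yet isolated.
3. Set
$$z_{k+1}=P_{\mathbb S}\Big(\sum_{j\in\mathcal A_k}\hat\phi_{j,k}\Big/\sum_{j\in\mathcal A_k}m_j\Big). \tag{6}$$

### B. Tracking Controller

Since $\mathbb S\subseteq\mathbb S_i$, there are linear maps $X_i,U_i$ on $\mathbb S$ with $A_iX_i+B_iU_i=0$ and $C_iX_iz=z$. Choose $K_i$ such that $A_i+B_iK_i$ is Hurwitz. With $z(t)$ denoting its latest iterate, agent $i$ applies
$$u_i=K_i\big(x_i-X_iz(t)\big)+U_iz(t). \tag{7}$$

## IV. Attack Detection

### A. Blind Sets and Auditable Models

For two scenarios $\Sigma_0,\Sigma_1$, not necessarily distinct, write $\mathcal G_a,\Pi_a,\mathcal B_a,\mathcal H_a$ for the objects belonging to $\Sigma_a$. Let $\mathcal W=\mathcal V\setminus(\mathcal B_0\cup\mathcal B_1)$ be the set of agents that are normal in both.

**Definition 4.** A set $\mathcal T\subseteq\mathcal W$ is *blind* for $\Sigma_0,\Sigma_1$ if the following hold.

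- **(B1)** Every agent of $\mathcal T$ has the same neighbors in $\mathcal G_0$ and $\mathcal G_1$.
- **(B2)** For each $a\in\{0,1\}$ and each component $\mathcal K$ of $\mathcal H_a-\mathcal T$, the agents of $\mathcal K$ adjacent to $\mathcal T$, if there are any, all lie in one coalition of $\Pi_{1-a}$.

The set is *proper* if $\emptyset\ne\mathcal T\ne\mathcal W$. The model $\mathfrak M$ is *auditable* if no pair of its scenarios has a proper blind set.

Condition (B2) says that each piece of the normal network that $\mathcal T$ sees in one scenario can be imitated by a single coalition in the other. Taking $\Sigma_0=\Sigma_1$ shows that all normal graphs of an auditable model are connected.

**Lemma 3.** Let $\mathcal T$ be blind for $\Sigma_0,\Sigma_1$. Fix any protocol, and fix inputs for the normal agents of each scenario that agree on $\mathcal T$. Then there are attacks, using no side channel, under which the coins and received packets of the agents in $\mathcal T$ have the same joint law in both scenarios.

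*Proof:* See Section VIII-A. ∎

**Lemma 4.** Let $r,c\ge1$.

1. If all coalitions in $\mathfrak M$ have at most $c$ members and all normal graphs are $c$-isolatable, then $\mathfrak M$ is auditable. In particular, $\mathfrak M_{r,c}(\mathcal G)$ is auditable if $\mathcal G$ is $(r+c)$-isolatable.
2. If $c\le r$, there are arbitrarily large $(r+c-1)$-isolatable graphs for which $\mathfrak M_{r,c}(\mathcal G)$ is not auditable.
3. If $\mathfrak M_r(\mathcal G)$ is auditable, then $\mathcal G$ is $(r+1)$-isolatable.

*Proof:* See Section VIII-B. ∎

**Remark 2.** On a fixed graph with one coalition per scenario, $\mathcal T$ is blind exactly when all its outside neighbors lie in $\mathcal B_0\cup\mathcal B_1$. Auditability is then the cut condition of [5], [8]. At the other extreme, with one-member coalitions, a 2-connected normal graph is enough. A normal agent may then have only two normal neighbors among many Byzantine ones.

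### B. The Audit Mechanism

Let $\mathfrak M$ be auditable, and fix $\mathsf s\ne\mathsf t$. As is usual for general fault patterns [8], we compare two hypotheses at a time. Take an ordered pair $(\Sigma_0,\Sigma_1)$ of scenarios in which $\mathsf s$ and $\mathsf t$ are normal. *Hypothesis $a$* states that $\Sigma_a$ is the true scenario and the bit of $\mathsf s$ is $a$. The *audit* of the pair ends with a verdict in $\{0,1\}$ at $\mathsf t$.

To *stream* a string along a walk, the first agent emits one packet per slot, and each later agent forwards in the next slot what it received from its predecessor. On a walk with at most $N$ edges, a string of $\ell$ packets is allotted $\ell+N$ slots. Normal agents send nothing else during that time.

**Records.** Each agent of $\mathcal W$ keeps a bit string, its *record*, to which it only appends. The record begins with the indicator vector of the agent's neighbor set. For $\mathsf s$, the bit to be sent comes next.

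**Probes.** A *probe* is specified by two items:

- a walk $v,u_1,\dots,u_k,v'$ in $\mathcal H_0$ or in $\mathcal H_1$, with $k\ge1$ and $v,v'\in\mathcal W$, whose agents are distinct except that $v=v'$ is allowed;
- a *gate* $(p,b)$ for each interior agent in $\mathcal W$, where $p$ is a position in that agent's record and $b$ is a bit.

To run the probe, $v$ draws a fresh uniform $\xi\in\{0,1\}^{w\ell}$ and streams it along the walk. An interior agent in $\mathcal W$ forwards the stream if bit $p$ of its record equals $b$, and sends zeros otherwise. The other interior agents are instructed to forward it. Finally, $v$ appends $\xi$ to its record, and $v'$ appends the string $\xi'$ that it received.

**Witnesses.** For some agents $u\in\mathcal W$, the receiver privately stores a *witness* $(p,b^0,b^1)$ with $b^0\ne b^1$. The witness is *valid* if bit $p$ of the record of $u$ equals $b^a$, where $a$ is the true hypothesis. Initially, $\mathsf s$ has the witness given by its message bit. Every other agent whose neighbor sets in $\mathcal G_0$ and $\mathcal G_1$ differ has a witness given by a position where they differ. If $\mathsf t$ is one of these agents, it reads its verdict from its own record and simply takes part in the remaining steps.

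**Selection rule.** Otherwise, let $\mathcal T$ be the current set of agents in $\mathcal W$ without a witness. It contains $\mathsf t$, omits $\mathsf s$, and satisfies (B1). By auditability, (B2) fails for some $a$ and some component $\mathcal K$ of $\mathcal H_a-\mathcal T$. The receiver selects a walk in $\mathcal H_a$ as follows.

- *Case 1:* Some $u\in\mathcal K\setminus\mathcal B_{1-a}$ is adjacent to some $v\in\mathcal T$. Take the walk $v,u,v$.
- *Case 2:* Otherwise, two agents $u_1,u_k\in\mathcal K$ adjacent to $\mathcal T$ lie in different coalitions of $\Pi_{1-a}$. Join them by a path in $\mathcal K$, and extend it at both ends to agents $v,v'\in\mathcal T$.

Every interior agent in $\mathcal W$ lies outside $\mathcal T$, so it has a witness $(p,b^0,b^1)$. Its gate is taken to be $(p,b^a)$.

The receiver cannot reliably tell the other agents which probe it has selected. The network therefore runs all of them.

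**Algorithm 2** (audit). Repeat the following stage $N$ times.

1. If $\mathsf t$ has no verdict, it privately selects $a$ and a probe by the selection rule.
2. The network runs, one after another, all probes whose gates refer to positions that existed at the start of the stage.
3. Each $u\in\mathcal W$ in turn streams its record to $\mathsf t$ along a fixed path in $\mathcal H_0$ and then along a fixed path in $\mathcal H_1$. The received strings are *version 0* and *version 1*. Both versions of the record of $\mathsf t$ are that record itself.
4. If the versions of some $u\in\mathcal T$ differ, $\mathsf t$ stores a differing position and the two bits there as a witness for $u$.
5. If $\mathsf t$ selected a probe and its ends $v,v'$ still have no witness, $\mathsf t$ reads that probe's $\xi$ and $\xi'$ from their versions. Its verdict is $a$ if $\xi=\xi'$, and $1-a$ otherwise.

The record lengths and the schedule do not depend on any packet or private choice. The audit thus has a fixed finite duration, even when neither hypothesis is true.

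**Theorem 1.** Under Assumptions 1 and 2, an auditable model admits an $\epsilon$-transmission for all $\mathsf s\neq\mathsf t$ and all $\epsilon>0$.

*Proof:* Consider an audit in which hypothesis $a^*$ is true.

*Witnesses are valid.* This is clear for the initial witnesses. Version $a^*$ of each record travels through normal agents only, so it is correct. Hence the witnesses stored in step 4 are valid, and they stay valid because records only grow. For the same reason, two versions that agree are both correct.

*A verdict is reached.* In a stage without a verdict, $v$ or $v'$ leaves $\mathcal T$. This can happen fewer than $N$ times. The verdict is based on the true values of $\xi$ and $\xi'$.

*The verdict is correct with high probability.* Fix a stage. Let $R$ consist of the attackers' seed and the whole execution before the selected probe starts. The selection is determined by $R$, and $\xi$ is independent of $R$.

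If $a=a^*$, all agents of the walk are normal and all gates are open. Thus $\xi'=\xi$.

If $a\ne a^*$, then $\mathcal B_{1-a}$ is the true Byzantine set. Every normal interior agent lies in $\mathcal W$, and its gate is closed because its witness is valid. In Case 1 this gives $\xi'=0$. In Case 2, let $\mathcal C$ be the coalition of $u_k$. The only nonzero packets that normal agents send during the probe go from $v$ to $u_1$, and $u_1\notin\mathcal C$. No link joins $\mathcal C$ to another coalition. Everything that $\mathcal C$ sends, including $\xi'$, is therefore a function of $R$ and $\beta(\ell+N)$ side-channel bits. In both cases, Lemma 1 gives
$$\Pr(\xi'=\xi\mid R)\le2^{\beta N-(w-\beta)\ell}.$$
Summing over the stages, the verdict is wrong with probability at most $N2^{\beta N-(w-\beta)\ell}$.

*From verdicts to the bit.* Run the audits of all ordered pairs in turn, each with new records. The receiver outputs 0 if there is a scenario $\Sigma_0$ for which every audit $(\Sigma_0,\cdot)$ has verdict 0. Otherwise it outputs 1.

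Let $\Sigma$ be the true scenario. If the bit is 0, the output is correct provided that all audits $(\Sigma,\cdot)$ are correct. If the bit is 1, it is correct provided that all audits $(\cdot,\Sigma)$ are correct. It thus suffices to take
$$\ell\ge\frac{\beta N+\log(N|\mathfrak M|/\epsilon)}{w-\beta}. \qquad\blacksquare$$

**Remark 3.** Randomness and privacy are both essential. If the protocol is deterministic, or if all links can be overheard, each coalition can reconstruct what the others see. They then act as one, and the classical condition of Remark 2 applies.

### C. A Polynomial Audit on Disjoint Paths

Algorithm 2 can be extremely long. When disjoint paths are known, a much shorter test is available. Let $P_1,\dots,P_n$ be known internally disjoint paths between nonadjacent agents $\mathsf s$ and $\mathsf t$.

**Algorithm 3.** For each $b\in\{0,1\}$ and $j\le n$, run the following *test* $(b,j)$, one test at a time.

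1. The receiver draws fresh independent uniform strings $\xi_1,\dots,\xi_n\in\{0,1\}^{w\ell}$ and simultaneously streams each $\xi_i$ to $\mathsf s$ along $P_i$.
2. If its bit is $b$, the sender streams all $n$ received strings back along $P_j$ alone. Otherwise it streams zeros.
3. The *score* of the test is the number of indices $i$ for which the $i$th returned string equals $\xi_i$.

Let $I_b$ be the largest $k\ge0$ such that at least $k$ of the tests $(b,\cdot)$ score at least $k$. The receiver outputs a bit $b$ that maximizes $I_b$.

**Theorem 2.** Let Assumptions 1 and 2 hold with $\beta\le w/(2N)$, and let $\mathsf s,\mathsf t$ be normal. Let $h$ be the number of paths without Byzantine agents. Let $\gamma$ be the largest number of members that one coalition has on the union of the paths. Suppose that
$$n>|\mathcal B|\quad\text{and}\quad h>\gamma. \tag{8}$$
Then Algorithm 3 with $\ell=2+\lceil2(N+\log(N/\epsilon))/w\rceil$ errs with probability at most $\epsilon$, in the conditional sense of Definition 3. It lasts $O(N^2(N+\log(1/\epsilon)))$ slots.

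*Proof:* A test lasts $(n+1)\ell+2N\le N\ell+2N$ slots, which gives the duration. During one test, a coalition receives at most $w\ell/2+w$ side-channel bits.

For the true bit $b$, each of the $h$ clean paths returns the $h$ strings carried by clean paths. Hence $I_b\ge h$.

Now let $b$ be the false bit, and suppose that $P_j$ meets exactly one coalition $\mathcal C$. Let $R$ consist of the seed and the execution before test $(b,j)$. In step 1, normal agents deliver at most $\gamma w\ell$ bits to $\mathcal C$. In step 2, they deliver to it only zeros and copies of its own packets. The string received by $\mathsf t$ is therefore a function of $R$ and at most $\gamma w\ell+w\ell/2+w$ further bits. By Lemma 1, any given $\gamma+1$ of the strings are all returned correctly with probability at most $2^{w-w\ell/2}$. The same bound holds if $P_j$ is clean, since $\mathsf t$ then receives zeros.

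Take a union bound over $j$ and the sets of $\gamma+1$ indices. Except with probability $N2^{N+w-w\ell/2}\le\epsilon$, a score above $\gamma$ occurs only on paths that meet at least two coalitions. If there are $n_2$ such paths, the false bit has $I_b\le\max\{\gamma,n_2\}$.

Counting the Byzantine agents on the paths gives $|\mathcal B|\ge(n-h)+n_2$. Since $n>|\mathcal B|$, we obtain $h>n_2$. Together with $h>\gamma$, this shows that the true bit has the larger $I_b$. ∎

Condition (8) can hold without any bound on coalition size, because a connected coalition must spend members to bridge distant paths.

**Lemma 5.** For every $r\ge1$ there are arbitrarily large $(r+2)$-regular graphs $\mathcal G$, each with a set of unordered *far* pairs of agents, such that the following hold.

1. Each far pair is joined by $r+2$ internally disjoint paths that satisfy (8) in every scenario of $\mathfrak M_r(\mathcal G)$ in which the pair is normal.
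2. For any two agents, at least $2r+1$ agents are far from both.

*Proof:* See Section VIII-C. ∎

## V. Convergence Analysis

### A. Convergence of the Optimal Observer

**Lemma 6.** Let Assumptions 1–3 hold, and let $|\mathcal B|<N/3$ in every scenario. Suppose that transmissions with every positive error parameter exist for all pairs. Then, with probability at least $1-\epsilon$, all normal agents compute the same sequence $z_k$ in Algorithm 1, and none of them is isolated. Moreover, $z_k$ converges geometrically in $k$ to a point of the form (2), where $\mathcal A$ is the set of agents that are never isolated.

*Proof:* As long as no transmission between normal agents has failed, Lemma 2 gives all normal agents the same announcements. They then hold the same $z_k$ and $\mathcal A_k$ and follow the same schedule. The first failure occurs at transmission $\nu$ with probability at most $\epsilon/(2\nu^2)$. Hence, with probability at least $1-\epsilon$, no failure occurs. We work on this event.

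The rounding error of a normal agent is at most $\theta_k/2$. By (3), its point lies in (4) and satisfies (5), so it is never isolated. The sets $\mathcal A_k$ decrease and thus equal some $\mathcal A\supseteq\mathcal H$ for all large $k$. Put $m=\sum_{\mathcal A}m_j$ and $\rho=\sum_{\mathcal A}\delta_j/m<1$. For large $k$, (5) and (6) give
$$\|z_{k+1}-z_k\|\le\rho\|z_k-z_{k-1}\|+3N\theta_k/m .$$
The increments decay geometrically, so $z_k$ converges geometrically to some $y^*\in\mathbb S$. By (5), $\hat\phi_{j,k}$ converges to some $\hat\phi_j$ for each $j\in\mathcal A$. For normal $j$, the limit is $m_jy^*-\nabla f_j(y^*)$.

For $j\in\mathcal A\cap\mathcal B$, (4) gives $\|\hat\phi_j\|\le\delta_j\|y^*\|+\Gamma_j$. Write $\hat\phi_j=a_j+b_j$ with $\|a_j\|\le\delta_j\|y^*\|$ and $\|b_j\|\le\Gamma_j$. There is a symmetric matrix $S_j$ with $S_jy^*=a_j$ and $\|S_j\|\le\delta_j$, namely a multiple of a reflection or of the identity. Define
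$$g_j(y)=\tfrac12y^T(m_jI-S_j)y-b_j^Ty .$$
Then $g_j\in\mathcal F_j$ and $\hat\phi_j=m_jy^*-\nabla g_j(y^*)$.

Let $F$ be the objective in (2). Passing to the limit in (6) gives $y^*=P_{\mathbb S}(y^*-\nabla F(y^*)/m)$. Hence $P_{\mathbb S}\nabla F(y^*)=0$, and $y^*$ minimizes $F$ over $\mathbb S$. ∎

### B. Output Tracking and the Exact Criterion

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $|\mathcal B|<N/3$ in every scenario of $\mathfrak M$. Then $\mathfrak M$ is solvable if and only if it is auditable. If it is auditable, Algorithms 1 and 2 with the controller (7) solve Problem 1 with MEI at least $\tau$. If it is not, there is an instance with scalar integrators and quadratic costs that has no solution for any $\epsilon<1/2$.

*Proof: Sufficiency.* Theorem 1 supplies the transmissions needed in Lemma 6. Each iteration takes finitely many slots, so $z(t)\to y^*$ with probability at least $1-\epsilon$. By (1) and (7), the error $e_i=x_i-X_iy^*$ of a normal agent obeys
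$$\dot e_i=(A_i+B_iK_i)e_i+B_i(U_i-K_iX_i)(z(t)-y^*).$$
This is a stable system with a vanishing input. Thus $e_i\to0$ and $y_i\to y^*$.

*Necessity.* Let $\mathcal T$ be a proper blind set for $\Sigma_0,\Sigma_1$. Pick $\mathsf t\in\mathcal T$ and $\mathsf s\in\mathcal W\setminus\mathcal T$. Take scalar integrators starting at zero, with $\mathbb S=\mathbb R$. Set $\mu_i=L_i=\Gamma_i=1$ for $i\ne\mathsf s$, and $\mu_{\mathsf s}=L_{\mathsf s}=\Gamma_{\mathsf s}=2N$. In scenario $\Sigma_a$, let $f_{\mathsf s}(y)=N(y-(-1)^a)^2$, and give every other normal agent the cost $y^2/2$.

Every admissible $g_j$ has derivative $y-b_j$ with $|b_j|\le1$. Any point of the form (2) therefore equals
$$\frac{2N(-1)^a+\sum_{j\in\mathcal A\cap\mathcal B_a}b_j}{2N+|\mathcal A|-1},$$
which has the sign $(-1)^a$. Under the attacks of Lemma 3, the trajectory $y_{\mathsf t}$ has the same law in both scenarios. It cannot have both a positive and a negative limit, so one of the two success probabilities is at most $1/2$. ∎

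**Theorem 4.** Let Assumptions 1–3 hold with $\beta\le w/(2N)$ and $N>3r$. In each of the following cases, Problem 1 is solved by Algorithms 1 and 3 with the controller (7), and the $\nu$th transmission lasts $O(N^2(N+\log(\nu/\epsilon)))$ slots.

1. The model is $\mathfrak M_{r,c}(\mathcal G)$, and $\mathcal G$ is $(r+c)$-isolatable.
2. The model is $\mathfrak M_r(\mathcal G)$, where $r$ is fixed and $\mathcal G$ is one of the $(r+2)$-regular graphs of Lemma 5.

*Proof:* In case 1, adjacent agents use their link. Other pairs use $n=r+c+1$ disjoint paths. Then $h\ge c+1>\gamma$, so Theorem 2 applies.

In case 2, the sender transmits its bit to $2r+1$ fixed agents that are far from both ends. Each of them transmits what it obtained to the receiver, which takes the majority. Each of these $4r+2$ runs of Algorithm 3 gets an equal share of the error parameter. At least $r+1$ of the intermediaries are normal, so the majority is correct unless a run between normal agents fails.

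In both cases, Lemma 6 and the tracking argument of Theorem 3 complete the proof. ∎

**Remark 4.** An isolated agent leaves no trace in the limit. If all attackers are isolated, as is assumed in [1], then $y^*$ is the exact minimizer of the normal costs. An attacker that evades isolation contributes only one admissible cost. The price of this guarantee is multihop communication, synchronized slots and knowledge of the agent set.

## VI. Example

The criterion gives the exact tolerance of the hypercube $Q_d$, $d\ge3$. Its agents are the subsets of $\{1,\dots,d\}$, and two are adjacent when they differ in one element. Its connectivity is $d$, so it tolerates only $\lfloor(d-1)/2\rfloor$ fully colluding attackers. It is not 2-robust in the sense of [2], since each agent has only one neighbor in the opposite half-cube.

**Proposition 1.** Under Assumptions 1 and 2, $\mathfrak M_r(Q_d)$ is solvable if and only if $r\le d-2$.

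*Proof:* The neighbors of one agent form a cut of size $d$. Lemma 4(3) and the necessity argument of Theorem 3, which does not use the bound $N/3$, exclude $r\ge d-1$. Let $r\le d-2$, so that $3r<2^d$. We need two facts.

*(a) Deleting a set $\mathcal X$ of at most $2d-3$ agents leaves all remaining agents, except at most one, in one component.* One of two opposite half-cubes contains at most $d-2$ agents of $\mathcal X$, so what remains of it is connected. Suppose that a remaining agent $u$ of the other half is not connected to it. Consider the $d$ agents in the closed neighborhood of $u$ within its own half. For each of them, either that agent or its partner in the first half lies in $\mathcal X$. Two closed neighborhoods share at most two agents, so two such $u$ would force $|\mathcal X|\ge2d-2$.

*(b) A connected set that avoids $v$ and contains $k\ge1$ neighbors of $v$ contains at least $k-1$ non-neighbors of $v$.* By symmetry let $v=\emptyset$. List the set, starting with a singleton, so that each later member is adjacent to an earlier one. The union of the listed subsets grows by at most one element per step. It does not grow when a singleton is added, because the earlier neighbor is a pair containing it. The union grows from one element to at least $k$, which proves (b).

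Suppose now that $\mathcal T$ is a proper blind set, with $\mathsf t\in\mathcal T$ and $\mathsf s\in\mathcal W\setminus\mathcal T$. Each $\mathcal H_a$ is connected. Applying (B2) to the component of $\mathsf s$ gives a coalition $\mathcal C_{1-a}\in\Pi_{1-a}$ such that $\mathcal B_a\cup\mathcal C_{1-a}$ separates $\mathsf s$ from $\mathsf t$. By (a), this set contains all neighbors of some $v_a\in\{\mathsf s,\mathsf t\}$. Two distinct agents have at least $2d-2$ neighbors in total, while $|\mathcal B_0\cup\mathcal B_1|\le2d-4$. Hence $v_0=v_1=v$.

Let $k_a$ be the number of neighbors of $v$ outside $\mathcal B_a$. They all lie in the connected set $\mathcal C_{1-a}$, so (b) gives
$$|\mathcal B_{1-a}|\ge(d-k_{1-a})+(k_a-1).$$
Adding the two inequalities gives $2r\ge2d-2$, a contradiction. The model is therefore auditable, and Theorem 3 applies. ∎

For instance, the 1024 agents of $Q_{10}$ tolerate eight arbitrarily placed attackers in this model, compared with four under full collusion.

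## VII. Conclusion

For synchronous undirected networks with private links and fewer than $N/3$ Byzantine agents, we characterized when resilient output optimization is possible against informed attackers whose side channels are slower than a link. The only obstruction is a proper blind set. The classical threshold $2r+1$ becomes $r+c+1$ for coalitions of size $c$. When attackers collude in connected groups, the least sufficient connectivity is $r+2$, one more than $r$-isolatability provides, and it is attained on suitable graphs. It remains open which auditable models admit polynomial protocols, and what the criterion is for directed graphs or for $N/3$ or more attackers.

## VIII. Appendix

### A. Proof of Lemma 3

We adapt the simulation method of [6]. Form an auxiliary network from a copy of $\mathcal H_0$ and a copy of $\mathcal H_1$ by identifying them along $\mathcal T$. Each agent runs the protocol with the input and neighbor list of its own scenario. These agree on $\mathcal T$, by hypothesis and (B1). An agent receives zeros from any listed neighbor that is absent from the auxiliary network.

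If $u\notin\mathcal T$ is a neighbor of $v\in\mathcal T$ and $u\in\mathcal H_a$, then $u\in\mathcal B_{1-a}$ by (B2). Thus at most one copy of $u$ is attached to $v$, and the auxiliary execution is well defined.

In scenario $\Sigma_a$, the attackers act as follows. For each component $\mathcal K$ of $\mathcal H_{1-a}-\mathcal T$ that is adjacent to $\mathcal T$, (B2) gives a coalition of $\Pi_a$ containing all agents of $\mathcal K$ adjacent to $\mathcal T$. This coalition simulates $\mathcal K$ internally with independent coins. It owns every link between $\mathcal K$ and $\mathcal T$, and it uses them to exchange the packets of the simulation with $\mathcal T$. On all other links, Byzantine agents send zeros.

The real normal agents and the simulated components together run exactly the part of the auxiliary network that is connected to $\mathcal T$. This holds for both values of $a$, which proves the lemma. ∎

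### B. Proof of Lemma 4

1\) Suppose that $\mathcal T$ is a proper blind set. Take $\mathsf s\in\mathcal W\setminus\mathcal T$, and let $\mathcal K$ be its component in $\mathcal H_0-\mathcal T$. The agents of $\mathcal K$ adjacent to $\mathcal T$ lie in one coalition of $\Pi_1$. There are at most $c$ of them, and $\mathsf s$ is not among them. Deleting them separates $\mathsf s$ from $\mathcal T$ in $\mathcal H_0$, which contradicts $c$-isolatability. For the last assertion, deleting at most $r$ agents from an $(r+c)$-isolatable graph leaves a $c$-isolatable graph.

2\) Take two cliques of at least $2r$ agents each, with no edges between them. Add $r+c$ agents, each adjacent to all agents of both cliques. Split the added agents into $\mathcal X$, $\mathcal C_0$ and $\mathcal C_1$, of sizes $r-c$, $c$ and $c$. Make each $\mathcal C_a$ a clique, and add no other edges.

Deleting at most $r+c-1$ agents leaves an added agent and an agent of each large clique. The graph is therefore $(r+c-1)$-isolatable. Let $\Pi_a$ consist of $\mathcal C_a$ and the singletons of $\mathcal X$, and let $\mathcal T$ be one large clique. The agents of $\mathcal H_a-\mathcal T$ adjacent to $\mathcal T$ form $\mathcal C_{1-a}$, so $\mathcal T$ is a proper blind set.

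3\) Suppose that $\mathcal G-\mathcal X$ is disconnected with $|\mathcal X|\le r+1$. If $|\mathcal X|\le r$, some normal graph is disconnected, and the model is not auditable. Otherwise choose distinct $u_0,u_1\in\mathcal X$, put $\mathcal B_a=\mathcal X\setminus\{u_a\}$, and let $\mathcal T$ be a component of $\mathcal G-\mathcal X$. The only agent of $\mathcal H_a-\mathcal T$ that can be adjacent to $\mathcal T$ is $u_a\in\mathcal B_{1-a}$. Hence $\mathcal T$ is a proper blind set. ∎

### C. Proof of Lemma 5

*Separated paths satisfy (8).* Suppose that $r+2$ paths join $\mathsf s$ and $\mathsf t$, and that their interiors are pairwise at distance at least 3 in $\mathcal G'=\mathcal G-\{\mathsf s,\mathsf t\}$. Clearly $n>|\mathcal B|$, and $h>\gamma$ if $\gamma=0$. Otherwise let $\mathcal C$ be a coalition attaining $\gamma$, and suppose that it meets $k$ paths.

If $k=1$, then $|\mathcal C|-k\ge\gamma-1$. If $k\ge2$, the connected set $\mathcal C$ contains, for each of these paths, an agent off that path and adjacent to its interior. By separation, these $k$ agents are distinct and lie on no path. Hence $|\mathcal C|-k\ge\gamma$. In both cases at most $k+r-|\mathcal C|\le r-\gamma+1$ paths contain Byzantine agents, so $h\ge\gamma+1$.

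*The graphs.* Let $d=r+2$. By [21, Theorem 1.10], there are arbitrarily large $d$-regular graphs with girth $\Omega(\log N)$ and second adjacency eigenvalue at most $2\sqrt{d-1}+0.1<d$. By the spectral bound on expansion [22], there is a constant $\alpha=\alpha(d)>0$ such that every set $Z$ with $|Z|\le N/2$ has at least $\alpha|Z|$ neighbors outside $Z$.

Put $D=\lceil\sqrt{\log N}\rceil$. For large $N$, every ball of radius $D+2$ induces a tree. Call two agents *far* if their distance exceeds $2D+4$. A ball of radius $2D+4$ has $o(N)$ agents, so property 2 holds for large $N$.

*Construction of the paths.* Let $\mathsf s,\mathsf t$ be far, and define
$$\Lambda=2\lceil\log_{1+\alpha/2}N\rceil+2D,\qquad M_j=\lceil8d^3/\alpha\rceil^{\,d+1-j}\Lambda\quad(1\le j\le d+1).$$
Every $M_j$ is $O(\log N)$ and thus at most $2^{D-1}$ for large $N$. For $j\le d$, choose a subtree $Y_j$ with $M_j$ agents in the $j$th branch of the ball of radius $D$ around $\mathsf s$, containing the $j$th neighbor of $\mathsf s$. Choose $Y_j'$ at $\mathsf t$ in the same way. The balls of radius $D+2$ around $\mathsf s$ and $\mathsf t$ are disjoint trees, so these $2d$ sets are pairwise at distance at least 3 in $\mathcal G'$.

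For $j=1,\dots,d$, we construct a path $P_j^\circ$ in $\mathcal G'$ with at most $\Lambda$ agents, joining the $j$th neighbors of $\mathsf s$ and $\mathsf t$. It will be at distance at least 3 in $\mathcal G'$ from the paths $P_i^\circ$ with $i<j$ and from the sets $Y_i\cup Y_i'$ with $i>j$.

Let $E_j$ consist of $\mathsf s$, $\mathsf t$ and all agents within distance 2 in $\mathcal G'$ of those paths and sets. By induction, $E_j$ is disjoint from $Y_j\cup Y_j'$. A ball of radius 2 has at most $2d^2$ agents, so
$$|E_j|\le2+2d^2\cdot2(d-1)M_{j+1}\le4d^3M_{j+1}\le\alpha M_j/2 .$$

Grow a set from $Y_j$ by repeatedly adding its neighbors in $\mathcal G-E_j$. While it has at most $N/2$ agents, each step multiplies its size by at least $1+\alpha/2$. It therefore exceeds $N/2$ agents within $\lceil\log_{1+\alpha/2}N\rceil$ steps. The same holds starting from $Y_j'$, so the two grown sets meet. Extending a connecting path inside $Y_j$ and $Y_j'$, and removing any loops, gives $P_j^\circ$ with at most $\Lambda$ agents.

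Adding the endpoints $\mathsf s$ and $\mathsf t$ gives $r+2$ separated paths, which proves property 1. ∎
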